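\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{On Tree-Weighted Multiflows\\ in Non-Eulerian Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a directed network with integer capacities and $k$ terminals. The terminals are also placed in a tree whose edges have a length in each direction, and a unit of flow from $s$ to $t$ earns the tree distance from $s$ to $t$. Hirai and Koichi proved that the most profitable multiflow can be chosen integer when the network is inner Eulerian, and Babenko and Karzanov gave a combinatorial algorithm for finding it.

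We determine how much is lost when the Eulerian condition is dropped. The worst ratio between the fractional and the integer optimum is $\Theta(\log k/\log\log k)$. A polynomial algorithm attains this ratio, and doing asymptotically better is NP-hard. If the lengths are symmetric, the ratio is bounded by an absolute constant.
\end{abstract}

\section{Introduction}

\subsection{Weighted multiflows}

We write $VG$ and $AG$ for the vertex and arc sets of a digraph $G$; parallel arcs are allowed. The first and last vertices of a directed walk $P$ are $s_P$ and $t_P$. A \emph{trail} is a walk without repeated arcs. We put $x^+:=\max\{x,0\}$ and $f(A):=\sum_{a\in A}f(a)$.

A \emph{network} $\calN=(G,S,c)$ has a set $S\subseteq VG$ of $k\ge2$ \emph{terminals} and capacities $c\colon AG\to\Z_+$. The other vertices are \emph{inner}. The network is \emph{Eulerian} at a vertex if the total capacities entering and leaving it are equal. A \emph{multiflow} $F$ gives a value $F(P)\ge0$ to every directed path $P$ joining two different terminals. It is \emph{feasible} if the total value of the paths through any arc $a$ is at most $c(a)$. For weights $\mu\colon S\times S\to\R_+$ with zero diagonal, put $\mu(P):=\mu(s_P,t_P)$ and
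\[
\val(F,\mu):=\sum\nolimits_P F(P)\,\mu(P).
\]
We study the following problem.
\begin{description}
\item[($\mu$-IMF)] \emph{Maximize $\val(F,\mu)$ over the feasible integer multiflows $F$ in $\calN$.}
\end{description}
Its optimum is denoted by $\nu$. The optimum over all feasible multiflows is denoted by $\nu^*$ and can be found by linear programming. The ratio $\nu^*/\nu$ is the \emph{integrality gap}.

\subsection{Tree-induced weights}

Let $T$ be a tree in which every edge has two nonnegative lengths, one for each direction. Let $d(x,y)$ be the length of the path in $T$ traversed from $x$ to $y$. Subtrees $T_s$, $s\in S$, define the \emph{tree-induced distance}
\[
\mu(s,t):=\min\{d(x,y)\colon x\in VT_s,\ y\in VT_t\}.
\]
If each $T_s$ is a single vertex $\gamma(s)$, then $\mu$ is a \emph{tree-induced directed metric}. If moreover the two lengths of each edge coincide, then $\mu$ is a \emph{symmetric tree metric}. In algorithmic statements the tree, with rational lengths, is part of the input.

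Lomonosov (unpublished) and Frank~\cite{Fr} proved that $\nu=\nu^*$ for unit weights if the network is Eulerian at all inner vertices. The locking theorem of Ibaraki, Karzanov and Nagamochi~\cite{IKN} extends this to tree-induced directed metrics. Both results are contained in the next one.

\begin{theorem}[Hirai and Koichi \cite{HK}]\label{th:HK}
For a tree-induced distance $\mu$, the equality $\nu=\nu^*$ holds in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $T$ is a path, and all its lengths in one direction are zero;
\item[\rm(ii)] $\calN$ is Eulerian at all inner vertices and at all terminals $s$ with $|VT_s|>1$.
\end{enumerate}
\end{theorem}

Babenko and Karzanov~\cite{BK} gave a combinatorial proof and a strongly polynomial algorithm for case (ii).

\subsection{Dropping the Eulerian condition}

Without the condition in (ii), the problem is NP-hard even for two terminals and unit weights~\cite{FHW}. We ask what the tree is still worth: \emph{how large can the integrality gap of a tree-induced weight be in an arbitrary network?}

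For general subtrees the answer is $\Theta(k)$, just as for arbitrary weights. The upper bound holds because the problem with a single source has an integer optimum. For the lower bound, take a star with leaves $v_1,\dots,v_p$, unit lengths outward and zero lengths inward, and put $T_{t_i}:=\{v_i\}$ and $T_{s_i}:=T-v_i$. Then $\mu(s_i,t_j)$ is $1$ for $i=j$ and $0$ otherwise. This is the ordinary $p$-commodity problem, which has gap $\Omega(p)$ on the grid of~\cite{GVY}, oriented acyclically.

For metrics the answer is quite different. Let $L=L(k)$ be the least integer with $L^L>k$, so that $L\sim\ln k/\ln\ln k$.

\begin{theorem}\label{th:upper}
Let $\mu$ be a tree-induced directed metric. In every network, a feasible integer multiflow of value at least $\nu^*/(87L)$ exists and can be found in deterministic polynomial time.
\end{theorem}

\begin{theorem}\label{th:lower}
For every integer $D\ge2$ there is a tree-induced directed metric $\mu_D$ on fewer than $3\cdot2^D$ terminals such that:
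\begin{enumerate}
\item[\rm(i)] some acyclic network with unit capacities has integrality gap at least $D/(4\log_2D+12)$;
\item[\rm(ii)] it is NP-hard to approximate $\mu_D$-{\bf IMF} within any factor smaller than $D/(2\log_2D+6)$.
\end{enumerate}
\end{theorem}

Thus the worst integrality gap is $\Theta(\log k/\log\log k)$, and so is the best polynomial-time approximation ratio unless $\mathrm P=\mathrm{NP}$. The growth is caused by the asymmetry of the lengths.

\begin{theorem}\label{th:sym}
Let $\mu$ be a symmetric tree metric. Then $\nu^*\le C\nu$ in every network, where $C$ is an absolute constant. A randomized polynomial algorithm finds a feasible integer multiflow of expected value at least $\nu^*/C$.
\end{theorem}

The proof gives $C=21000$; we have not tried to optimize the constants.

We know of no earlier study of these gaps. Approximation for unit weights in general digraphs was studied by Bentz~\cite{Be}. For symmetric metrics, a bound of $O(\log k)$ follows from Theorem~\ref{th:HK}(i) and Bourgain's embedding~\cite{Bo85}, which approximates $\mu$ by an average of line metrics dominated by $\mu$; see Matou\v{s}ek and Rabinovich~\cite{MR} for this kind of approximation. Our proof of Theorem~\ref{th:upper} constructs an optimal directed approximation of the same kind. Theorem~\ref{th:sym} cannot be obtained in this way. Such an average yields a Euclidean embedding with no larger distortion, while the complete binary tree requires distortion $\Omega(\sqrt{\log\log k})$~\cite{Bo86}. We therefore reroute paths in the network itself.

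Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:sym} are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:sym}, respectively.

\section{Upper bound}\label{sec:upper}

\subsection{Potentials}

Call $\phi\colon S\to\R$ a \emph{potential} if $\phi(t)-\phi(s)\le\mu(s,t)$ for all $s,t\in S$. The following standard fact is essentially Theorem~\ref{th:HK}(i).

\begin{lemma}\label{lm:pot}
Given a potential $\phi$, one min-cost circulation computation yields a feasible integer multiflow $F_\phi$ such that
\[
\val(F_\phi,\mu)\ge\sum\nolimits_PF(P)\,(\phi(t_P)-\phi(s_P))^+
\]
for every feasible multiflow $F$.
\end{lemma}

\begin{proof}
Add a vertex $z_0$ and, for each $s\in S$, uncapacitated arcs $(z_0,s)$ and $(s,z_0)$ of costs $\phi(s)$ and $-\phi(s)$. The arcs of $G$ have zero cost. Closing through $z_0$ the paths of $F$ along which $\phi$ increases, we get a circulation whose cost is minus the right-hand side. Decompose an integer min-cost circulation into simple cycles. Each cycle of nonzero cost consists of $z_0$ and a path $P$ between different terminals, and it costs $\phi(s_P)-\phi(t_P)\ge-\mu(P)$. These paths form $F_\phi$.
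\end{proof}

Root $T$ at a vertex $r$, and regard each vertex as its own ancestor and descendant. Deleting superfluous leaves, we may assume that every vertex has a descendant of the form $\gamma(s)$. For $y\ne r$, let $\ell^\downarrow(y)$ and $\ell^\uparrow(y)$ be the lengths of the edge above $y$ in the downward and upward directions.

Let $A(s)$ be the set of non-root ancestors of $\gamma(s)$, and put $U(s,t):=A(s)\setminus A(t)$. Then
\begin{equation}\label{eq:updown}
\mu(s,t)=\ell^\uparrow(U(s,t))+\ell^\downarrow(U(t,s)).
\end{equation}
Every set $Z\subseteq VT$ gives two potentials,
\[
\phi^\downarrow(s):=\ell^\downarrow(Z\cap A(s)),\qquad
\phi^\uparrow(s):=-\ell^\uparrow(Z\cap A(s)).
\]
Indeed,
\begin{equation}\label{eq:incr}
\begin{aligned}
\phi^\downarrow(t)-\phi^\downarrow(s)&=\ell^\downarrow(Z\cap U(t,s))-\ell^\downarrow(Z\cap U(s,t)),\\
\phi^\uparrow(t)-\phi^\uparrow(s)&=\ell^\uparrow(Z\cap U(s,t))-\ell^\uparrow(Z\cap U(t,s)).
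\end{aligned}
\end{equation}
The subtracted terms may be far larger than $\mu(s,t)$. So we look for a random $Z$ that often contains a given vertex on one side of a tree path and avoids the other side altogether.

\subsection{Clusters}

Let $w(v)\ge1$ be the number of terminals placed at descendants of $v$. We partition $VT$ into subtrees, called \emph{clusters}, starting with $u=r$. The cluster with \emph{top} $u$ consists of the descendants $v$ of $u$ with $w(v)>w(u)/L$. Whenever a vertex of this cluster has a child outside it, that child becomes the top of a new cluster. For a cluster $K$ not containing $r$, let $p(K)$ be the parent of its top.

From one top to the next, $w$ drops by a factor of at least $L$. Since $k<L^L$,
\begin{equation}\label{eq:depth}
\text{a downward path from $r$ meets at most $L$ clusters.}
\end{equation}

The vertices of a cluster $K$ having no child in $K$ are pairwise incomparable, so there are fewer than $L$ of them. Hence $K$ is covered by downward paths $R^K_1,\dots,R^K_L$ that start at its top and stay in $K$; repetitions are allowed. For each $v\in K$ fix an index $\sigma(v)$ with $v\in R^K_{\sigma(v)}$.

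\subsection{Random step}

For each cluster $K$ choose an index $j_K\in\{1,\dots,L\}$ and bits $\alpha_K,\beta_K$, all uniformly and independently. A cluster $K$ not containing $r$ is \emph{closed} if $\beta_K=1$ and $j_{K'}=\sigma(p(K))$, where $K'$ is the cluster containing $p(K)$. A vertex $y\in K$ is put into $Z$ unless
\begin{itemize}
\item some ancestor of $y$ lies in a closed cluster, or
\item $\alpha_K=1$ and $y\in R^K_{j_K}$.
\end{itemize}

\begin{lemma}\label{lm:random}
For $s,t\in S$ and $y\in U(t,s)$, the probability that $y\in Z$ and $Z\cap U(s,t)=\emptyset$ is at least $1/(16eL)$.
\end{lemma}

\begin{proof}
Let $z$ be the lowest common ancestor of $\gamma(s)$ and $\gamma(t)$. Let $K_0,\dots,K_q$ be the clusters met by the path from $r$ to $y$, and let $K=K_i$ be the one containing $z$. Let $v$ be the last vertex of $K$ on the path from $z$ to $\gamma(s)$. If $v\ne\gamma(s)$, let $K^*$ be the next cluster on that path. Then $p(K^*)=v$. The top of $K^*$ lies in $U(s,t)$, so $K^*$ differs from $K_0,\dots,K_q$.

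Consider the following conditions:
\begin{enumerate}
\item[(a)] $j_K=\sigma(v)$, and $\alpha_K$ is $1$ if $v\ne z$ and $0$ if $v=z$;
\item[(b)] $\beta_{K^*}=1$, if $K^*$ is defined;
\item[(c)] $\beta_{K_{i+1}}=0$ and $\alpha_{K_q}=0$, if $q>i$;
\item[(d)] $j_{K_n}\ne\sigma(p(K_{n+1}))$ for all $0\le n<q$ with $n\ne i$.
\end{enumerate}
No random variable occurs twice in this list. By \eqref{eq:depth}, all the conditions hold with probability at least
\[
\frac1{16L}\Bigl(1-\frac1L\Bigr)^{L-1}\ge\frac1{16eL}.
\]

Suppose they hold. If $U(s,t)\cap K$ is nonempty, then $v\ne z$ and this set lies on $R^K_{\sigma(v)}$, so it avoids $Z$ by (a). Every other vertex of $U(s,t)$ has an ancestor in $K^*$, which is closed by (a) and (b). Thus $Z\cap U(s,t)=\emptyset$.

By (c) and (d), none of $K_0,\dots,K_q$ is closed. If $q>i$ or $v=z$, then $\alpha_{K_q}=0$, whence $y\in Z$. Otherwise $y$ and $v$ lie in $K$ and descend from different children of $z$. Then $y\notin R^K_{\sigma(v)}$, and again $y\in Z$.
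\end{proof}

Apply Lemma~\ref{lm:random} to the pairs $(s,t)$ and $(t,s)$. Together with \eqref{eq:updown} and \eqref{eq:incr}, this gives
\begin{equation}\label{eq:embed}
\E\bigl[(\phi^\downarrow(t)-\phi^\downarrow(s))^++(\phi^\uparrow(t)-\phi^\uparrow(s))^+\bigr]\ge\frac{\mu(s,t)}{16eL}.
\end{equation}
Now apply Lemma~\ref{lm:pot} with an optimal fractional multiflow $F$. For some $Z$, the better of $F_{\phi^\downarrow}$ and $F_{\phi^\uparrow}$ has value at least $\nu^*/(32eL)\ge\nu^*/(87L)$.

\subsection{Complexity}

It remains to find such a $Z$. Let $I(s,t,y)$ be the indicator of the event (a)--(d), and let $f(s,t)$ be the amount that $F$ sends from $s$ to $t$. The argument above shows that
\[
\sum_{s,t}f(s,t)\Bigl(\sum_{y\in U(t,s)}\ell^\downarrow(y)I(s,t,y)+\sum_{y\in U(s,t)}\ell^\uparrow(y)I(t,s,y)\Bigr)
\]
is a lower bound on $\val(F_{\phi^\downarrow},\mu)+\val(F_{\phi^\uparrow},\mu)$ and has expectation at least $\nu^*/(16eL)$. Each indicator is a product of conditions on single variables, so its conditional expectations are easy to compute. We can therefore fix the variables one at a time without decreasing the expectation. Two min-cost circulation computations then finish the algorithm. This proves Theorem~\ref{th:upper}.

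\section{Lower bound}\label{sec:lower}

We use grids as in~\cite{GVY} and, following~\cite{GKRSY}, put an instance of the two paths problem at every crossing. The grids are arranged along a binary tree so that earning the length of an edge obstructs flow coming up from below that edge.

\subsection{Construction}

Let $T$ be the complete binary tree of height $D$, with the leaves at height $0$. For a leaf $\lambda$, let $\lambda^j$ be its ancestor at height $j$. The sibling of a non-root vertex $v$ is denoted by $v'$. If $v$ has height $j$, the edge above it has downward length $2^{-j}$ and upward length $0$.

Place a terminal $s_\lambda$ at every leaf $\lambda$ and a terminal $t_v$ at every non-root vertex $v$. This defines the metric $\mu=\mu_D$ on $3\cdot2^D-2$ terminals, and
\begin{equation}\label{eq:muD}
\mu(s_\lambda,t_v)=0\ \text{ if }v=\lambda^j,\qquad
\mu(s_\lambda,t_v)=2^{-j}\ \text{ if }v=(\lambda^j)'.
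\end{equation}

The network is assembled from \emph{wires}. For each leaf $\lambda$ and each $j=0,\dots,D-1$, there are $2^j$ wires of \emph{type} $j$ going from $s_\lambda$ to $t_{(\lambda^j)'}$.

Each non-root vertex $v$, of height $j$ say, has a rectangular \emph{grid} $\Gamma_v$. Its rows are the wires ending at $t_v$, in any order, directed from left to right. Its columns are the wires of type greater than $j$ that start at leaves descending from $v$. They are directed upward and ordered from left to right by nondecreasing type. (For $j=D-1$ there are no columns.) A wire of type $j$ from $s_\lambda$ passes, in this order, through
\[
\Gamma_{\lambda^0},\dots,\Gamma_{\lambda^{j-1}}\ \text{ as a column, and }\ \Gamma_{(\lambda^j)'}\ \text{ as a row.}
\]
We put a vertex at each point where a wire enters or leaves a grid.

Let $J$ be a digraph with specified vertices $a_1,b_1,a_2,b_2$. Replace every crossing of a row and a column by a copy of $J$. The row enters this copy at $a_1$ and leaves it from $b_1$, and the column enters at $a_2$ and leaves from $b_2$. The pieces into which the wires are cut become arcs and keep the type of their wire. All capacities are $1$. Call the resulting network $\calN(J)$.

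Only arcs leaving $s_\lambda$ and arcs entering $t_v$ are incident with terminals. There are fewer than $4^D$ wires, and two wires cross at most once. So the size of $\calN(J)$ is polynomial in $2^D$ and the size of $J$.

Call $J$ \emph{linked} if it has arc-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$. Deciding whether $J$ is linked is NP-complete~\cite{FHW}.

\subsection{Paths in the grids}

\begin{lemma}\label{lm:route}
A path $P$ from $s_\lambda$ to a terminal visits exactly one grid of each height $0,1,\dots,i$, for some $i$, and no other grids. At height $j$ it enters either $\Gamma_{\lambda^j}$ from the bottom or $\Gamma_{(\lambda^j)'}$ from the left. In the second case, the first arc of $P$ has type at most $j$.
\end{lemma}

\begin{proof}
A wire leaving a grid on the right ends at a terminal. A wire leaving $\Gamma_v$ at the top next enters $\Gamma_u$ from the bottom or $\Gamma_{u'}$ from the left, where $u$ is the parent of $v$. Since $\lambda^j$ and $(\lambda^j)'$ have the same parent, the first two assertions follow by induction.

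Inside a grid, $P$ moves only rightward and upward. The columns are sorted by type and have larger types than the rows. So the types of the wires along which $P$ enters successive grids do not decrease. A wire entering a grid of height $j$ from the left has type $j$, which gives the last assertion.
\end{proof}

\begin{lemma}\label{lm:cross}
If $J$ is not linked, then no grid contains two arc-disjoint paths, one going from its left side to its right side and the other from its bottom to its top.
\end{lemma}

\begin{proof}
Suppose there are such paths. Place the crossings at the integer points of a rectangle and view the paths as lattice paths. Prolong the first horizontally and the second vertically to two-way infinite paths. All their common points lie in the rectangle.

Let $\Delta(n)$ be the abscissa of the first path minus that of the second on the line $x+y=n$. It is negative for small $n$, is positive for large $n$, and changes by at most $1$ at each step. By arc-disjointness it does not vanish twice in succession. Hence it takes the values $-1,0,1$ at three consecutive integers. At the corresponding common point, the first path goes straight along a row and the second goes straight along a column. So $J$ is linked, a contradiction.
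\end{proof}

\subsection{Value of an integer multiflow}

\begin{lemma}\label{lm:value}
If $J$ is not linked, then $\nu\le2^D(2\log_2D+6)$ in $\calN(J)$.
\end{lemma}

\begin{proof}
Consider a family of arc-disjoint paths of positive weight. Call $v$ \emph{busy} if some path of the family traverses $\Gamma_v$ from left to right. For a leaf $\lambda$, let $g=g(\lambda)$ be the least $j$ such that $\lambda^j$ is busy, or $g=D$ if there is none. Let $n(\lambda)$ be the number of indices $j<g$ such that $(\lambda^j)'$ is busy.

We first show that the paths starting at $s_\lambda$ have total weight at most $2n(\lambda)+2$. Note that fewer than $2^{j+1}$ arcs of type at most $j$ leave $s_\lambda$. By Lemma~\ref{lm:route} and \eqref{eq:muD}, each of these paths ends at some $t_{(\lambda^i)'}$, has weight $2^{-i}$, makes $(\lambda^i)'$ busy, and begins with an arc of type at most $i$. So the paths with a given $i$ have total weight at most $2$, and those with $i<g$ have total weight at most $2n(\lambda)$.

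A path with $i\ge g$ cannot visit $\Gamma_{\lambda^g}$. It would traverse this grid from bottom to top, contrary to Lemma~\ref{lm:cross}. Hence it enters $\Gamma_{(\lambda^g)'}$ from the left, and its first arc has type at most $g$. There are fewer than $2^{g+1}$ such paths, each of weight at most $2^{-g}$. This proves the bound $2n(\lambda)+2$.

Now choose $\lambda$ uniformly, by a random walk down from the root. Suppose that $n(\lambda)\ge p\ge1$. Then, from some height $g\in\{1,\dots,D\}$ onward, the walk never steps to a busy vertex, although a busy child is available at least $p$ times. Each time one is available, the walk avoids busy vertices with probability at most $1/2$. Summing over $g$, we get $\Pr[n(\lambda)\ge p]\le D2^{-p}$. Therefore
\[
\E\,n(\lambda)\le\sum_{p\ge1}\min\{1,D2^{-p}\}\le\log_2D+2,
\]
and the lemma follows by summing over the $2^D$ leaves.
\end{proof}

The wires of one type starting at one leaf have total weight $1$, so all the wires together have weight $D2^D$.

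Let $J$ be a single arc from $a_1=a_2$ to $b_1=b_2$. Then $J$ is not linked and $\calN(J)$ is acyclic. Sending $1/2$ along every wire is feasible, so $\nu^*\ge D2^{D-1}$. With Lemma~\ref{lm:value}, this gives Theorem~\ref{th:lower}(i).

If $J$ is linked, the wires can be realized by arc-disjoint paths, so $\nu\ge D2^D$. Comparing with Lemma~\ref{lm:value} gives Theorem~\ref{th:lower}(ii). The reduction remains polynomial when $2^D$ is as large as the size of $J$. Hence, if the metric is part of the input, approximation within some factor $\Omega(\log n/\log\log n)$ is also NP-hard, where $n=|VG|$.

\section{Symmetric metrics}\label{sec:sym}

Let $\mu$ be a symmetric tree metric. Root $T$ at $r$, and put $h(x):=d(r,x)$ and $h(s):=h(\gamma(s))$. By symmetry, both $h$ and $-h$ are potentials.

We round the paths of each length scale separately and then merge the scales, from short to long. A long path that meets a much shorter one can take over its source or its sink at little cost. If this might destroy the weight of the long path, we instead obtain a walk along which $h$ changes substantially. Such walks are paid for by $F_h$ and $F_{-h}$.

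\subsection{Initial reductions}

Replacing arcs by parallel copies, assume that all capacities are $1$; the running time is discussed in Subsection~\ref{ssec:compl}. Let $F$ be an optimal fractional multiflow that uses only paths of positive weight.

Put $\kappa:=2^{16}$. Given $j\in\{0,\dots,15\}$, let $\delta(P)$ be the largest number of the form $2^j\kappa^i$, $i\in\Z$, with $24\,\delta(P)\le\mu(P)$. For each $P$, one choice of $j$ gives $\delta(P)>\mu(P)/48$. So we can fix $j$ such that
\begin{equation}\label{eq:scales}
\sum\nolimits_PF(P)\,\delta(P)\ge\nu^*/768.
\end{equation}
The numbers $\delta(P)$ with $F(P)>0$ are called \emph{scales}. Distinct scales differ by a factor of at least $\kappa$.

\subsection{Basic step: one scale}

Fix a scale $\delta$. We cut $T$ into randomly shifted bands, in the manner of~\cite{KPR}. Choose $\theta\in[0,12\delta)$ uniformly and write
\[
h(x)+\theta=12\delta\,q(x)+o(x),\qquad q(x)\in\Z,\quad0\le o(x)<12\delta.
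\]
Delete the edges of $T$ whose ends have different values of $q$, and call the resulting components \emph{cells}. Color each cell black or white, uniformly and independently. A terminal $s$ inherits its cell, its color and the value $o(s)$ from $\gamma(s)$. It is \emph{shallow} if $o(s)<\delta$, and \emph{central} if $2\delta\le o(s)\le11\delta$.

We use three properties.
\begin{enumerate}
\item[(A)] Terminals in the same cell are at distance less than $24\delta$.
\item[(B)] Non-shallow terminals in different cells are at distance at least $\delta$.
\item[(C)] If $s$ is shallow and $t$ is central, then $|h(s)-h(t)|\ge\delta$.
\end{enumerate}
For (A), the lowest common ancestor lies in the same cell, at distance less than $12\delta$ from each terminal. For (B), it has a smaller value of $q$ than one of the terminals, say $s$, and so is at distance more than $o(s)$ from $\gamma(s)$. For (C), the difference $h(t)-h(s)$ is congruent modulo $12\delta$ to a number in $[\delta,11\delta]$.

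Call a path \emph{good} if it goes from a black central terminal to a white central terminal. Let $F(P)>0$ and $\delta(P)=\delta$. Each end of $P$ is central with probability $3/4$, and by (A) the ends lie in different cells. So $P$ is good with probability at least $1/8$.

Add a vertex $z_0$ with arcs to the black central terminals and from the white central terminals. The good paths of $F$ of scale $\delta$, closed through $z_0$, form a circulation $f$. It is a convex combination of integer circulations lying between $\lfloor f\rfloor$ and $\lceil f\rceil$. Choose one of them at random according to the coefficients, and decompose it into simple cycles. The cycles through $z_0$ give a family $\calQ_\delta$ of arc-disjoint good paths. The expected size of $\calQ_\delta$, given the cells and colors, is the flow of $f$ through $z_0$.

Do this for every scale, and put $X:=\sum_\delta\delta\,|\calQ_\delta|$. By \eqref{eq:scales},
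\begin{equation}\label{eq:X}
\E X\ge\nu^*/6144.
\end{equation}
An arc is used by $\calQ_\delta$ with probability at most the flow of scale $\delta$ that $F$ sends through it. Hence
\begin{equation}\label{eq:load}
\text{the expected number of families $\calQ_\delta$ using a given arc is at most $1$.}
\end{equation}

\subsection{Merging step}

We need the following form of Pym's linkage theorem~\cite{Pym}. Its proof by stable matchings is known as well; cf.~\cite{CHR}.

\begin{lemma}\label{lm:link}
Let $\calQ$ and $\calW$ be families of trails, each consisting of pairwise arc-disjoint members. One can match some members of $\calQ$ to distinct members of $\calW$, and replace each matched $Q$ by an initial part of $Q$ followed by a final part of its partner, so that the resulting $|\calQ|$ walks and the unmatched members of $\calW$ are pairwise arc-disjoint trails.
\end{lemma}

\begin{proof}
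Form a bipartite multigraph on $\calQ$ and $\calW$ whose edges are the common arcs. Let each $Q$ prefer its earlier arcs and each $W$ its later arcs, and take a stable matching~\cite{GS}. If $Q$ and $W$ are matched by an arc $a$, keep the part of $Q$ up to and including $a$ and the part of $W$ after $a$, and join them. Keep unmatched trails whole.

A matching arc is kept once. Let $a$ be any other common arc of some $Q$ and $W$. By stability, $Q$ is matched by an earlier arc or $W$ by a later one. So $a$ is kept at most once.
\end{proof}

We maintain three families $\calI,\calB,\calH$ of walks between terminals, all initially empty. The members of $\calI$ are pairwise arc-disjoint trails, and each has a \emph{price} not exceeding its weight. The families $\calB$ and $\calH$ serve only for the analysis.

The scales are processed in increasing order. When scale $\delta$ is reached, all prices in $\calI$ are at most $\delta/\kappa$. We perform three steps, using the cells and colors of this scale.

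\medskip\noindent
\textbf{Step 1.} Move every member of $\calI$ of weight at least $\delta$ to $\calB$.

Call a remaining member \emph{grey} if it has a shallow end. By (B), any other remaining member has both ends in one cell. Call it \emph{black} or \emph{white} according to the color of that cell.

\medskip\noindent
\textbf{Step 2.} While some $Q\in\calQ_\delta$ shares an arc $a$ with a grey $P\in\calI$, delete both from their families and add one walk to $\calH$. If $s_P$ is shallow, this walk follows $P$ through $a$ and then continues along $Q$. Otherwise it follows $Q$ through $a$ and then continues along $P$.

By (C), the values of $h$ at the ends of the new walk differ by at least $\delta$.

\medskip\noindent
\textbf{Step 3.} Apply Lemma~\ref{lm:link} to the remaining members of $\calQ_\delta$ and the white members of $\calI$. Then apply it, with all directions reversed, to the resulting trails and the black members of $\calI$. Delete the matched white and black members from $\calI$. Insert the final trails into $\calI$, each with price $\delta$, and empty $\calQ_\delta$.

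\medskip
Let us check that the invariant is preserved. Every inserted trail goes from a non-shallow black terminal to a non-shallow white one. So its weight is at least $\delta$, by (B).

The inserted trails are arc-disjoint from one another and from the surviving black members, by the second application of the lemma. They avoid the surviving white members by the first application, since the second one brings in only arcs of black members. They avoid the surviving grey members, because Step~2 has ended and the old members of $\calI$ were arc-disjoint.

\subsection{Value of the solution}

For a family of walks, let $\mu(\cdot)$ denote its total weight. Write $X=X_2+X_3$, where $X_2$ and $X_3$ are the contributions to $X$ of the paths consumed in Steps~2 and~3.

The total price ever inserted into $\calI$ is $X_3$. A trail removed in Step~1 has price at most $1/\kappa$ times its weight. In Steps~2 and~3, each member of $\calQ_\delta$ causes at most two removals, each of price at most $\delta/\kappa$. So at the end
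\begin{equation}\label{eq:I}
\mu(\calI)\ge X_3-2X/\kappa-\mu(\calB)/\kappa.
\end{equation}

No step increases the total number of occurrences of an arc in $\calI$, $\calB$, $\calH$ and the families $\calQ_\delta$. Shorten all walks of the final families to paths with the same ends. By \eqref{eq:load}, the expected numbers of copies of the paths in $\calB$ form a feasible multiflow, and the same holds for $\calH$. The first fact gives
\begin{equation}\label{eq:B}
\E\,\mu(\calB)\le\nu^*.
\end{equation}
The second, with Lemma~\ref{lm:pot} applied to $h$ and $-h$, gives
\begin{equation}\label{eq:H}
\val(F_h,\mu)+\val(F_{-h},\mu)\ge\E\sum_{P\in\calH}|h(t_P)-h(s_P)|\ge\E X_2.
\end{equation}
Combining \eqref{eq:X} and \eqref{eq:I}--\eqref{eq:H}, we obtain
\[
\E\,\mu(\calI)+\val(F_h,\mu)+\val(F_{-h},\mu)
\ge\Bigl(\frac{1-2/\kappa}{6144}-\frac1\kappa\Bigr)\nu^*\ge\frac{\nu^*}{6800}.
\]
All three of $\calI$, $F_h$ and $F_{-h}$ are feasible integer multiflows. The best of them has expected value at least $\nu^*/20400$.

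\subsection{Complexity}\label{ssec:compl}

There are at most $k^2$ scales. For each of them, only the position of $\theta$ among $O(|VT|)$ breakpoints matters. The convex decomposition of a circulation and a stable matching can be found in polynomial time. So the algorithm is polynomial when the capacities are $1$.

For general capacities, compute an optimal fractional multiflow $F$ that uses a polynomial number $M$ of paths. Then $\lfloor F\rfloor$ is a feasible integer multiflow, and $F-\lfloor F\rfloor$ is feasible for the capacities $c':=\min\{c,M\}$. Hence $\nu^*$ is at most $\val(\lfloor F\rfloor,\mu)$ plus the fractional optimum for $c'$.

Run the above algorithm for $c'$, which needs only polynomially many parallel arcs, and return the better of its output and $\lfloor F\rfloor$. The expected value is at least $\nu^*/20401$. This proves Theorem~\ref{th:sym}.

\end{document}
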